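\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^\intercal}

\title{Integer programs with nearly totally unimodular matrices:\\
the cographic case without graph minor theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aprile, Fiorini, Joret, Kober, Seweryn, Weltge and Yuditsky gave a strongly polynomial-time algorithm for integer programs whose coefficient matrix has bounded subdeterminants and is a transposed network matrix up to a constant number of rows and columns. Their proof rests on the graph minor structure theorem. We give an elementary proof of their theorem.

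We show that, when the problem is written in terms of vertex potentials, fixing a constant number of potentials makes the linear programming relaxation exact. The algorithm tries all such choices and solves the resulting linear programs.

The analysis has two main steps. First, the error made in rounding a fractional optimum can be repaired cheaply, unless a subgroup of $\Z^k$ obstructs this, where $k$ is the number of extra rows. Second, an obstructing subgroup can be removed by fixing a bounded number of potentials.
\end{abstract}

\section{Introduction}\label{sec:intro}

An integer matrix is \emph{totally $\Delta$-modular} if none of its subdeterminants exceeds $\Delta$ in absolute value. It is conjectured that, for fixed $\Delta$, the integer program
\begin{equation}\label{eq:IP}
\max\{p\tr x : Mx\le b,\ x\in\Z^n\} \tag{IP}
\end{equation}
can be solved in polynomial time whenever $M$ is totally $\Delta$-modular. The case $\Delta=1$ is linear programming, and the case $\Delta=2$ is due to Artmann, Weismantel \& Zenklusen~\cite{AWZ}. For $\Delta\ge3$ the conjecture is open (see~\cite{FGH} for a recent account), and progress has come from restricting $M$ further. Fiorini, Joret, Weltge \& Yuditsky~\cite{FJWY} treat matrices with two nonzeros per row or column. Aprile et al.~\cite{AFJ} treat matrices that are close to a transposed network matrix.

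Let $F$ be a spanning tree of a directed graph $G$. The corresponding \emph{network matrix} has a row for each edge of $F$ and a column for each other edge $(v,w)$ of $G$. This column is the signed incidence vector of the $v$--$w$ path in $F$.

\begin{theorem}[Aprile et al.~\cite{AFJ}]\label{thm:main}
Fix $k,\Delta\in\Z_{\ge1}$. Then \eqref{eq:IP} can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and deleting at most $k$ rows and at most $k$ columns from $M$ leaves the transpose of a network matrix.
\end{theorem}

The proof in~\cite{AFJ} starts with a proximity theorem and with reductions along $1$-sums and $2$-sums. It then builds a tree-decomposition for graphs without a rooted $K_{2,t}$-minor, using the graph minor structure theorem and results on vortices and face covers, and runs a dynamic program on it. The face cover result was later given a new proof in~\cite{FKSSY}. Kober~\cite{Kober} proved an analogue of Theorem~\ref{thm:main} for matrices with two nonzeros in most rows, by a reduction to~\cite{FJWY} that avoids the structure theorem. That class does not contain all transposed network matrices, and we know of no second proof of Theorem~\ref{thm:main}.

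\subsection{Main contribution}

We prove Theorem~\ref{thm:main} without surfaces, tree-decompositions or dynamic programming. As in~\cite{AFJ}, we work with potentials.

Let $G=(V,E)$ be a connected directed graph. Edge directions are ignored whenever we speak of connectivity. A \emph{potential} is a vector $y\in\R^V$, and $\partial y\in\R^E$ is defined by $\partial y(v,w):=y(w)-y(v)$. Let $W\in\Z^{[k]\times V}$ have zero row sums. The \emph{weight} of $y$ is $Wy$, and the weight of a set $S\subseteq V$ is $W(S):=W\chi^S$. Following~\cite{AFJ}, a \emph{docset} is a set $S$ such that $S$ and $V\setminus S$ are both nonempty and connected. We call $(G,W)$ \emph{$\Delta$-bounded} if $\|W(S)\|_\infty\le\Delta$ for all docsets $S$.

Theorem~\ref{thm:main} reduces to solving, for $\Delta$-bounded $(G,W)$, the problem
\begin{equation}\label{eq:P}
\min\{c(y) : \ell\le\partial y\le u,\ Wy=d,\ y\in\Z^V\}, \tag{P}
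\end{equation}
where $c$ is a real linear function and the entries of $\ell$ and $u$ are integers or infinite. Our main result is that enumeration and linear programming suffice for this.

\begin{theorem}\label{thm:exact}
There is a computable function $f$ with the following property. If $(G,W)$ is $\Delta$-bounded and $y^*$ is an optimal solution of \eqref{eq:P}, then there is a set $P$ of at most $f(k,\Delta)$ vertices such that $y^*$ is also optimal for the linear program
\[
\min\{c(y) : \ell\le\partial y\le u,\ Wy=d,\ y(v)=y^*(v)\text{ for all }v\in P,\ y\in\R^V\}.
\]
\end{theorem}

The proof of Theorem~\ref{thm:exact} uses only basic polyhedral theory, submodularity, and elementary graph theory. No result of~\cite{AFJ} is assumed.

\subsection{Approach}

We say that the vertices of $P$ are \emph{pinned}. Suppose that, with the current pins, the relaxation still beats $y^*$. We move the constraints $Wy=d$ into the objective by Lagrange multipliers and round a fractional optimum. This gives an integer potential $z$ that is cheaper than $y^*$ and has a small error $Wz-d$.

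If near-optimal integer potentials offer enough independent changes of weight, then the error can be repaired at a small cost, which contradicts the optimality of $y^*$. Hence some subgroup $H$ of $\Z^k$ misses the error, and only few independent changes are nonzero modulo $H$. In that case a bounded number of further pins forces the error of every near-optimal integer potential into $H$. It follows that each subgroup is the obstruction only a bounded number of times. Only finitely many subgroups matter, so the relaxation eventually becomes exact.

Several ideas come from earlier work. The passage to potentials, the bound on the weight of docsets, and the fact that this bound excludes certain $K_{2,t}$-minors are from~\cite{AFJ}. Lemma~\ref{lem:round} below is essentially the first step of their proximity proof, and Lemma~\ref{lem:K2t} is an easier variant of their $K_{2,t}$ lemma.

The closest precedent for Theorem~\ref{thm:exact} is in constrained submodular minimization. Goemans \& Ramakrishnan~\cite{GR} and N\"agele, Sudakov \& Zenklusen~\cite{NSuZ} show that parity constraints, and congruences modulo a fixed prime power, can be dropped once a few elements are fixed. N\"agele, Santiago \& Zenklusen~\cite{NSaZ} apply this to transposed network matrices. The uncrossing in Lemma~\ref{lem:class} is of the kind used in~\cite{GR,NSuZ}. Working modulo a lattice of freely available changes is familiar from Gomory's group relaxation~\cite{Gomory} and from lattice-based absorption~\cite{Han}.

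\section{Overview}\label{sec:overview}

Here we state the intermediate results; their proofs follow in later sections. Graphs may have parallel edges. When vertices are identified, their weights are added and loops are deleted. Contracting a connected set preserves $\Delta$-boundedness, since docsets lift to docsets.

Given a subgroup $H$ of $\Z^k$, a set or a potential is \emph{$H$-bad} if its weight is not in $H$. Every partition of an $H$-bad set has an $H$-bad part.

\subsection{Normal form}

It is enough to consider the case where $y^*=0$ and all bounds read $0\le\partial y\le1$. For a nonempty set $Q\subseteq V$, let
\[
K_Q:=\{y\in\R^V : 0\le\partial y\le1,\ y(v)=0\text{ for all }v\in Q\}.
\]
This polytope contains $0$ and is integral by total unimodularity. It is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

\begin{theorem}\label{thm:normal}
Let $(G,W)$ be $\Delta$-bounded and let $c$ be linear. Suppose that $c(y)\ge0$ for every integer potential $y$ with $0\le\partial y\le1$ and $Wy=0$. Then there is a nonempty set $Q$, of size bounded by a computable function of $k$ and $\Delta$, such that $c(x)\ge0$ for every $x\in K_Q$ with $Wx=0$.
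\end{theorem}

\subsection{Correcting the weight}

The \emph{plateaus} of a potential $\varphi$ are the components of the graph $(V,\{e:\partial\varphi(e)=0\})$. A \emph{step} of $\varphi$ is an integer potential $\eta$ such that $\partial\eta(e)\in\{0,\operatorname{sign}\partial\varphi(e)\}$ for every edge $e$. Our first tool finds many steps of a prescribed weight. It involves no costs.

\begin{proposition}\label{prop:correct}
For all $k,\Delta,r,m\in\Z_{\ge1}$ there is an integer $N$ such that the following holds. Let $(G,W)$ be $\Delta$-bounded, and let $\varphi\in\Z^V$ and $b\in\Z^k$ satisfy $\|\partial\varphi\|_\infty,\|W\varphi\|_\infty,\|b\|_\infty\le r$. Suppose that $\varphi$ has at least $N$ $H$-bad plateaus for every subgroup $H$ with $b\notin H$. Then $\varphi$ has steps $\eta_1,\dots,\eta_m$, each of weight $b$, such that $\partial\eta_1,\dots,\partial\eta_m$ have pairwise disjoint supports.
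\end{proposition}

\subsection{Pinning}

Our second tool applies when there are few bad plateaus. It does not need $\Delta$-boundedness.

\begin{proposition}\label{prop:pin}
For an integer $N\ge2$, let $\eps(N):=1/(q2^q)$, where $q:=N^2+N$. Let $Q\subseteq V$ be nonempty, let $g$ be linear, let $\sigma>0$, and let $H$ be a subgroup of $\Z^k$. Then one of the following holds.
\begin{enumerate}
\item There is a set $R$ of at most $2N$ vertices such that every $H$-bad integer point $y\in K_{Q\cup R}$ satisfies $g(y)>\min_{K_Q}g+\eps(N)\sigma$.
\item There are integer points $y,y'\in K_Q$ with $g(y),g(y')\le\sigma$ such that $y'-y$ has at least $N$ $H$-bad plateaus.
\end{enumerate}
\end{proposition}

\subsection{Finitely many subgroups}

Let $\cH$ be the finite family of subgroups of $\Z^k$ that are generated by subsets of $[-2\Delta,2\Delta]^k\cap\Z^k$. For any subgroup $H$, let $H^\circ\in\cH$ be generated by $H\cap[-2\Delta,2\Delta]^k$. The next lemma lets us work with $\cH$, however many vertices have been pinned.

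\begin{lemma}\label{lem:short}
Let $(G,W)$ be $\Delta$-bounded, and consider a partition of $V$ into connected sets. If exactly $q$ parts are $H$-bad, then at most $q+q^3$ parts are $H^\circ$-bad.
\end{lemma}

\subsection{Outline}

Section~\ref{sec:docsets} collects facts about docsets and proves Lemma~\ref{lem:short}. Section~\ref{sec:algorithm} deduces Theorems~\ref{thm:exact} and~\ref{thm:main} from Theorem~\ref{thm:normal}. Propositions~\ref{prop:correct} and~\ref{prop:pin} are proved in Sections~\ref{sec:correct} and~\ref{sec:pin}. Section~\ref{sec:exact} combines them to prove Theorem~\ref{thm:normal}, and Section~\ref{sec:discussion} contains closing remarks.

\section{Docsets and rounding}\label{sec:docsets}

\subsection{Decompositions into docsets}

Write $\delta(S)$ for the set of edges with exactly one end in $S$. If $C$ is nonempty and connected, then every component of $G-C$ is a docset. For $S\subseteq V$, we thus obtain a family of docsets
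\[
\cD(S):=\{V\setminus Y : Y\text{ is a component of }G-C\text{ for some component }C\text{ of }G[S]\}.
\]
The cuts of the docsets arising from $C$ partition $\delta(C)$, and their incidence vectors add up to $\chi^C$ plus a constant. In particular, every $H$-bad component of $G[S]$ contributes its own $H$-bad member to $\cD(S)$. For $\varphi\in\Z^V$, let $\cD(\varphi)$ be the multiset union of the families $\cD(\{\varphi\ge t\})$ over all $t\in\Z$.

\begin{lemma}\label{lem:decomp}
Let $\varphi\in\Z^V$. Up to an additive constant, $\varphi=\sum_{D\in\cD(\varphi)}\chi^D$. Each term is a step of $\varphi$, and each edge $e$ lies in exactly $|\partial\varphi(e)|$ of the cuts $\delta(D)$. Moreover, $\cD(\varphi)$ is \emph{cross-free}: no two members split $V$ into four nonempty parts.
\end{lemma}

\begin{proof}
Only the last assertion needs an argument. Let $C,C'$ be components of upper level sets of $\varphi$, and let $Y$ and $Y'$ be components of $G-C$ and $G-C'$. By symmetry, assume that $C'\subseteq C$ or $C'\cap C=\emptyset$. In both cases $C'$ is contained in $Y$ or in $V\setminus Y$. The other of these two sets is connected and avoids $C'$, so it is contained in $Y'$ or disjoint from $Y'$.
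\end{proof}

Let $G/Q$ arise from $G$ by identifying the vertices of a nonempty set $Q$. Potentials of $G/Q$, taken up to additive constants, correspond to potentials of $G$ that vanish on $Q$.

\begin{lemma}\label{lem:steps}
If $(G,W)$ is $\Delta$-bounded, then $G/Q$ is $\Delta|Q|$-bounded. Every potential $\varphi$ that vanishes on $Q$ is a nonnegative combination of nonzero steps $\eta$ of $\varphi$ that vanish on $Q$ and satisfy $\|W\eta\|_\infty\le\Delta|Q|$. If $\varphi$ is integer, the coefficients can be taken to be integers.
\end{lemma}

\begin{proof}
Let $D$ be a docset of $G/Q$. After complementing, it avoids the new vertex. Then $D$ is connected in $G$ and every component of $G-D$ meets $Q$. So $V\setminus D$ is a disjoint union of at most $|Q|$ docsets of $G$. For the second assertion, decompose each upper level set $S$ of $\varphi$ by means of $\cD(S)$, taken in $G/Q$.
\end{proof}

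\begin{lemma}\label{lem:round}
Let $(G,W)$ be $\Delta$-bounded, let $x$ lie in a face $\Phi$ of $K_Q$, and let $g$ be linear. Then $\Phi$ contains an integer point $z$ with $g(z)\le g(x)$ and $\|Wz-Wx\|_\infty\le k\Delta|Q|$.
\end{lemma}

\begin{proof}
Let $x'$ be a vertex of $\{y\in\Phi:Wy=Wx\}$ that minimizes $g$. The smallest face $\Phi'$ of $\Phi$ containing $x'$ has dimension at most $k$. Let $z$ be a vertex of $\Phi'$ that minimizes $g$, and apply Lemma~\ref{lem:steps} to $x'-z$. If a bound on $\partial y(e)$ is tight throughout $\Phi'$, then $\partial\eta(e)=0$ for all the steps $\eta$ obtained. These steps are therefore parallel to $\Phi'$, and by Carath\'eodory's theorem $k$ of them suffice. Their coefficients are at most $1$, as $\|\partial(x'-z)\|_\infty\le1$.
\end{proof}

\subsection{Two consequences of bounded docset weights}

\begin{lemma}\label{lem:K2t}
Let $(G,W)$ be $\Delta$-bounded, and let $C,C',D_1,\dots,D_t$ be disjoint nonempty connected sets. If each $D_i$ is a docset of nonzero weight with neighbors in both $C$ and $C'$, then $t\le4k\Delta$.
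\end{lemma}

\begin{proof}
Consider the components left after deleting all the given sets. If such a component has a neighbor in $C$ or $C'$, add it to one of these two sets in which it has a neighbor. Every other component has neighbors in at least two sets $D_i$, because each $G-D_i$ is connected. Fix two of them, and add the component to one of the two by an independent fair coin flip.

Each enlarged set $D_i$ has nonzero weight with probability at least $1/2$. Indeed, either no coin affects its weight, or there is a coin whose two outcomes always give different weights. So for some outcome and some row of $W$, at least $t/(2k)$ of the enlarged sets have nonzero weight in that row. The union of $C$ with the positive ones is a docset, and so is the union of $C$ with the negative ones. Comparing their weights gives $t/(2k)\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
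Contract each part to a vertex. Let $v$ be a vertex that is not $H$-bad, and suppose that at most two components of $G-v$ contain $H$-bad vertices. Let $S$ consist of $v$ and all the other components. Each of those other components is a docset with weight in $H$, and hence in $H^\circ$. Also, $W(S)\in H$ and $\|W(S)\|_\infty\le2\Delta$, so $W(S)\in H^\circ$. Thus $v$ is not $H^\circ$-bad.

Consequently, every $H^\circ$-bad vertex is $H$-bad or separates three $H$-bad vertices from each other. In the latter case it is the median of these three vertices in a fixed spanning tree, so it is determined by them.
\end{proof}

\section{Algorithm for the cographic case}\label{sec:algorithm}

In this section we assume Theorem~\ref{thm:normal}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Translate so that $y^*=0$. Then $d=0$ and $\ell\le0\le u$. Replace all negative lower bounds by $-1$ and all positive upper bounds by $1$. The origin remains an integer optimum. The linear programs in the statement are unchanged near the origin, so it suffices to prove the theorem for the new bounds.

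Reverse each edge with bounds $[-1,0]$. Replace each edge with bounds $[0,0]$ by two opposite edges. Replace each edge $(v,w)$ with bounds $[-1,1]$ by the edges $(v,a)$ and $(w,a)$, where $a$ is a new vertex of zero weight and cost. Now give every edge the bounds $[0,1]$.

Feasible potentials of the new graph restrict to feasible potentials of the old one. Conversely, feasible potentials extend by $y(a):=\max\{y(v),y(w)\}$. A docset of the new graph restricts to a docset, to $\emptyset$ or to $V$, so the new graph is $\Delta$-bounded. Take $Q$ from Theorem~\ref{thm:normal}, and obtain $P$ by replacing each new vertex in $Q$ with its two neighbors.
\end{proof}

The algorithm relies on three classical results.
\begin{itemize}
\item Network matrices can be recognized in polynomial time, together with a graph and a spanning tree that define them~\cite[\S20.1]{Schrijver}.
\item A linear program and its dual can be solved with a number of arithmetic operations that is polynomial in the encoding size of the constraint matrix alone, on numbers of polynomial size (Tardos~\cite{Tardos}).
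\item If $M$ is totally $\Delta$-modular, \eqref{eq:IP} is feasible and $\bar x$ is optimal for its relaxation, then \eqref{eq:IP} has an optimal solution within $\ell_\infty$-distance $n\Delta$ of $\bar x$ (Cook, Gerards, Schrijver \& Tardos~\cite{CGST}).
\end{itemize}
Rounding down counts as an arithmetic operation, as is needed already for $\max\{x\in\Z:2x\le b\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Removing the extra columns.} Find the extra rows and columns by enumeration, and solve the relaxation of \eqref{eq:IP}. If it is infeasible, we are done. If it is unbounded, then \eqref{eq:IP} is unbounded or infeasible, and we decide which by solving the instance with $p=0$. So assume that it has an optimal solution $\bar x$. Restrict $x$ to the box, with integer bounds, given by the result of Cook et al.

Enumerate the values of the variables of the extra columns. From now on, $x$ denotes the remaining variables, and their columns form a matrix $\left[\begin{smallmatrix}A\\ W_0\end{smallmatrix}\right]$. Here $A$ is a transposed network matrix and, after adding zero rows, $W_0$ has $k$ rows. Enumerate also the value $d$ of $W_0x$; each entry has $O(n^2\Delta^2)$ possible values. Discard the choices that violate an extra row. It remains to solve polynomially many problems
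\begin{equation}\label{eq:sub}
\max\{p\tr x : Ax\le b',\ W_0x=d,\ \ell'\le x\le u',\ x\text{ integer}\}.
\end{equation}

\emph{Change of variables.} Let $G$ and $F$ define $A\tr$. Substitute $x_e=\partial y(e)$ for the edges $e$ of $F$. Then $\left[\begin{smallmatrix}A\\ I\end{smallmatrix}\right]x=\partial y$, and $W_0x=Wy$ for an integer matrix $W$ with zero row sums. So \eqref{eq:sub} takes the form \eqref{eq:P}.

We check that $(G,W)$ is $\Delta$-bounded. Let $S$ be a docset and let $x^S$ correspond to $y=\chi^S$. Some spanning tree of $G$ has exactly one edge $e$ in $\delta(S)$. The rows of $\left[\begin{smallmatrix}A\\ I\end{smallmatrix}\right]$ indexed by this tree form a nonsingular totally unimodular matrix $B$ with $Bx^S=\pm\chi^{\{e\}}$. If we replace row $e$ of $B$ by a row $a\tr$ of $W_0$, then by Cramer's rule the determinant becomes $\pm a\tr x^S$. Appending identity rows preserves total $\Delta$-modularity, so $|a\tr x^S|\le\Delta$.

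\emph{Enumeration.} Normalize $y(o)=0$ for some vertex $o$. Then each $y(v)$ is a linear form in $x$ with coefficients in $\{0,\pm1\}$, and takes $O(n^2\Delta)$ integer values on the box. For every set $P$ of at most $f(k,\Delta)$ vertices and every choice of such values on $P$, add the corresponding equations to the relaxation of \eqref{eq:sub}. If the result is feasible, compute its lexicographically largest optimal solution $x$. Output the best integer vector found, or report infeasibility if there is none.

A lexicographic optimum takes at most $n+1$ calls to Tardos' algorithm, each on the optimal face of the previous call. By complementary slackness, this face is obtained by turning some inequalities into equations. All constraint matrices thus have entries bounded by $\Delta$, and the algorithm is strongly polynomial.

\emph{Correctness.} Suppose that \eqref{eq:sub} is feasible, and let $x^*$ be its lexicographically largest optimal solution. Let $p':=p+(\gamma,\gamma^2,\dots)$ for a sufficiently small $\gamma>0$. Then $x^*$ is optimal for $p'$, and each vector computed above is the unique $p'$-optimum of its linear program. By Theorem~\ref{thm:exact}, applied with the cost $-p'$, one of these vectors is $x^*$.
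\end{proof}

\section{Correcting the weight}\label{sec:correct}

We prove Proposition~\ref{prop:correct} with the help of two lemmas. The first turns bad vertices into bad docsets. The second will allow us to choose docsets with disjoint cuts. Throughout, $(G,W)$ is $\Delta$-bounded.

\begin{lemma}\label{lem:manybad}
Let $S\subseteq V$ and $m\in\Z_{\ge1}$. Let $Z\subseteq V\setminus S$ be an independent set of at least $6m^2(4k\Delta+1)$ vertices, each of which is an $H$-bad docset by itself. Then $\cD(S\cup I)$ has at least $m$ $H$-bad members for some $I\subseteq Z$.
\end{lemma}

\begin{proof}
Suppose not, and write ``bad'' for ``$H$-bad''. Then for each $I\subseteq Z$, the graph $G[S\cup I]$ has fewer than $m$ bad components. The same holds for $G-C$, for each component $C$ of $G[S\cup I]$. Put $t:=4k\Delta+1$. We use twice that a graph with $ab$ vertices has an independent set of size $a$ or a vertex of degree at least $b$.

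Join two vertices of $Z$ if they have neighbors in a common component of $G[S]$. Suppose that this auxiliary graph has an independent set $I$ of size $2m$. The component of $G[S\cup I]$ containing $v\in I$ consists of $v$ and components of $G[S]$. More than $m$ of these $2m$ components contain no bad component of $G[S]$, and so they are bad, a contradiction. Hence some $v_0\in Z$ is joined to a set $Z'$ of $3mt$ vertices. Let $C$ be the component of $G[S\cup\{v_0\}]$ containing $v_0$. Every vertex of $Z'$ has a neighbor in $C$.

Now join two vertices of $Z'$ if $G-C$ has a path between them with no inner vertex in $Z'$. If one vertex were joined to $t$ others, then these $t$ paths, without their last vertices, would form a second connected set adjacent to all $t$ of them. This contradicts Lemma~\ref{lem:K2t}. So the second auxiliary graph has an independent set $J$ of size $3m$.

Let $I:=\{v_0\}\cup(Z'\setminus J)$. Let $C'$ and $C''$ be the components containing $C$ of $G[S\cup I]$ and of $G[S\cup I\cup J]$, respectively. Since $I\subseteq C'$, the vertices $v\in J$ lie in distinct components $Y_v$ of $G-C'$. More than $m$ of the sets $Y_v$ are not bad and contain no bad component of $G[S]$. For each of them, $Y_v\cap C''$ consists of $v$ and components of $G[S]$, so it is bad. Then $Y_v\setminus C''$ is bad as well, and it is a union of components of $G-C''$. Thus $G-C''$ has more than $m$ bad components, a contradiction.
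\end{proof}

Two docsets \emph{conflict} if their cuts have an edge in common.

\begin{lemma}\label{lem:conflict}
Let $\cD$ be a cross-free multiset of docsets of nonzero weight, such that each edge lies in at most $r$ of their cuts. Then the conflict graph of $\cD$ has no $K_{p,p}$ subgraph, where $p:=3r(4k\Delta+5)$.
\end{lemma}

\begin{proof}
Complement the members that contain some fixed vertex. Now any two members are nested or disjoint.

We first show that a member $Y$ conflicts with at most $3r$ members of any chain. Split the conflicting members into three groups: subsets of $Y$, sets disjoint from $Y$, and proper supersets of $Y$. In the first two groups take the smallest set, and in the third take the largest. An edge that its cut shares with $\delta(Y)$ lies in the cuts of the whole group. So each group has at most $r$ members.

Suppose that there is a $K_{p,p}$, and put $q:=4k\Delta+5$. Neither side contains a chain of more than $3r$ sets. Hence one side contains disjoint sets $X_1,\dots,X_q$, and the other contains disjoint sets $Y_1,\dots,Y_q$. Each of these sets is contained in at most one set of the other list, so at most $2q$ pairs $(X_i,Y_j)$ intersect. Some two of the $Y_j$ therefore meet at most four of the $X_i$ in total. At least $4k\Delta+1$ sets $X_i$ are disjoint from both and adjacent to both, contrary to Lemma~\ref{lem:K2t}.
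\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
Let $\Lambda:=[-\Delta,\Delta]^k\cap\Z^k$, and let $h$ be the number of subgroups generated by subsets of $\Lambda$. Choose $N_0,N_1,N_2,N$ in this order, each sufficiently large in terms of $k,\Delta,r,m$ and its predecessors. Contract the plateaus of $\varphi$, so that $\partial\varphi$ has no zero entry.

\emph{Step 1: removing cut vertices.} Fix a vertex $o$. The \emph{top} of a block of $G$ is its vertex closest to $o$. Form $G'$ from the disjoint union of the blocks by identifying all tops into $o$. Each $v\ne o$ is a non-top vertex of exactly one block, so $G'$ has vertex set $V$, and $\{v\}$ is a docset of $G'$.

The graphs $G$ and $G'$ have the same cycles. Hence they have the same minimal cuts and the same vectors $\partial y$. Identifying potentials with equal $\partial y$, we transfer $\varphi$ and the weights to $G'$, which is then $\Delta$-bounded. The weight of $v\ne o$ in $G'$ is $W(D_v)$, where $D_v$ is the complement of the component of $G-v$ containing $o$.

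The set $D_v$ is the disjoint union of $\{v\}$ and the sets $D_{v'}$, where $v'$ ranges over the non-top vertices of the blocks with top $v$. So if $v$ is $H$-bad in $G$, then $v$ or one of these $v'$ is $H$-bad in $G'$. We replace $G$ by $G'$. For every subgroup $H\not\ni b$, at least $(N-1)/2$ single vertices are now $H$-bad docsets.

\emph{Step 2: refining the level sets.} We treat in turn each subgroup $H\not\ni b$ generated by a subset of $\Lambda$. Since $N$ is large, there are two large disjoint sets $Z,\bar Z$ of equal size, whose vertices are docsets of one common weight outside $H$. We claim that there is $I\subseteq Z$ for which the families $\cD(S_t)$, where
\[
S_t:=\{\varphi>t\}\cup(I\cap\{\varphi=t\})\qquad(t\in\Z),
\]
have at least $N_2$ $H$-bad members in total.

If $\varphi$ takes at least $N_2$ values on $Z$, pick one vertex of $Z$ for each such value $t$. Put it into $I$ or not, so that $S_t$ becomes $H$-bad. Otherwise $\varphi$ takes one value $t$ on a large subset of $Z$. This subset is independent, and Lemma~\ref{lem:manybad} applies with $S=\{\varphi>t\}$. This proves the claim.

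Choose $\bar I\subseteq\bar Z$ with $|\bar I|=|I|$, and replace $\varphi$ by $\varphi':=3\varphi+\chi^I-\chi^{\bar I}$. The signs of $\partial\varphi$ do not change, so the steps remain the same. Moreover,
\[
W\varphi'=3W\varphi,\qquad\{\varphi'\ge3t-1\}=\{\varphi\ge t\},\qquad\{\varphi'\ge3t+1\}=S_t .
\]
Thus we gain the members of the families $\cD(S_t)$ and lose no member of $\cD(\varphi)$. After all rounds, $\|\partial\varphi\|_\infty$ and $\|W\varphi\|_\infty$ are at most $5^hr$, and $\cD(\varphi)$ has at least $N_2$ $H$-bad members for every subgroup $H$ that we treated.

\emph{Step 3: writing $b$ as a sum of frequent weights.} For $a\in\Lambda\setminus\{0\}$, let $n_a$ count the members of $\cD(\varphi)$ of weight $a$. Then $\sum_an_aa=W\varphi$. Let $A:=\{a:n_a\ge N_1\}$, let $\Gamma$ be the set of nonnegative integer combinations of $A$, and let $H:=\Gamma\cap-\Gamma$. If a sum of vectors of $A$ lies in $H$, then so does each term. Hence the group $H$ is generated by $A\cap H$.

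Let $a\in A\setminus H$. Then $-a$ is not in the convex cone spanned by $A$. Otherwise $-qa\in\Gamma$ for some integer $q\ge1$, and $-a=(q-1)a-qa\in\Gamma$. By Farkas' lemma, there is a vector $\xi$ with $\xi\tr a\ge1$ and $\xi\tr a'\ge0$ for all $a'\in A$. There are finitely many pairs $(A,a)$, so $\xi$ can be chosen with norm bounded in terms of $k$ and $\Delta$. Therefore
\[
n_a\le\sum_{a'\in A}n_{a'}\,\xi\tr a'=\xi\tr W\varphi-\sum_{a'\notin A}n_{a'}\,\xi\tr a'=O(N_1),
\]
where the implied constant depends only on $k,\Delta,r$. So $\cD(\varphi)$ has $O(N_1)$ $H$-bad members, which is fewer than $N_2$. By Step~2, $b\in H$. As there are finitely many pairs $(A,b)$, we can write $b=\sum_{a\in A}m_aa$ with integers $0\le m_a\le N_0$.

\emph{Step 4: avoiding conflicts.} For each $a\in A$, take $N_1$ members of $\cD(\varphi)$ of weight $a$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, for fixed $p$, a graph with $q$ vertices and no $K_{p,p}$ subgraph has $O(q^{2-1/p})$ edges. By Lemmas~\ref{lem:decomp} and~\ref{lem:conflict}, only $o(N_1^2)$ pairs of the members taken conflict.

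For each $a\in A$, select $mN_0$ of its $N_1$ members uniformly at random. A given pair is selected with probability at most $(mN_0/N_1)^2$. Since $N_1$ is large, some selection has no conflict. From it, form $m$ disjoint groups, each with $m_a$ docsets of weight $a$ for every $a\in A$. Let $\eta_i$ be the sum of the incidence vectors in the $i$th group.
\end{proof}

\section{Pinning}\label{sec:pin}

We start with a fact about submodular functions. Let $\cL$ be a family of subsets of a finite set $\Omega$ that is closed under union and intersection. Let $\psi:\cL\to\R$ be submodular, and let $\cS:=\{S\in\cL:\psi(S)\le\theta\}$ for some threshold $\theta$. Write $a\preceq a'$ if every member of $\cS$ that contains $a'$ also contains $a$. The \emph{classes} are the equivalence classes of this preorder.

\begin{lemma}\label{lem:class}
The incidence vector of each class is an integer combination of vectors $\chi^{S\cap S'}$ with $S,S'\in\cS\cup\{\Omega\}$.
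\end{lemma}

\begin{proof}
Fix an element $a_0$ of the class, and let $U$ be the union of the members of $\cS$ that avoid $a_0$. For $a\in U$, let $M_a$ be an inclusionwise minimal minimizer of $\psi$ among the members of $\cL$ that contain $a$ and avoid $a_0$. Then $M_a\in\cS$ and $M_a\subseteq U$.

If $a'\in M_a$, then $\psi(M_a\cup M_{a'})\ge\psi(M_a)$. Submodularity gives $\psi(M_a\cap M_{a'})\le\psi(M_{a'})$, and so $M_{a'}\subseteq M_a$. Partition $U$ according to the value of $M_a$. Then $M_a$ is the union of the part containing $a$ and of parts whose sets $M_{a'}$ are smaller. By induction on $|M_a|$, the incidence vector of each part is an integer combination of vectors $\chi^S$ with $S\in\cS$. Hence so is $\chi^U$.

Let $U'$ be the union of the complements of the members of $\cS$ that contain $a_0$. The same argument, applied to complements, writes $\chi^{U'}$ as an integer combination of vectors $\chi^\Omega-\chi^S$ with $S\in\cS$. The incidence vector of the class is the coordinatewise product $(\chi^\Omega-\chi^U)(\chi^\Omega-\chi^{U'})$. Expanding it proves the lemma.
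\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
Put $\theta:=\eps(N)\sigma$, and call an integer point $y\in K_Q$ a \emph{near-minimizer} if $g(y)\le\min_{K_Q}g+\theta$. Assume that (ii) fails. We find at most $N$ vertices such that $W(y\vee0)\in H$ for every near-minimizer $y$ that vanishes on them. Reversing all edges and negating $g$ gives the same for $W(y\wedge0)$. Since $y=(y\vee0)+(y\wedge0)$, this yields (i).

Let $\Omega:=V\times\{1,\dots,|V|\}$, and give $(v,t)$ the weight of $v$. For an integer point $y\in K_Q$, let $S(y):=\{(v,t)\in\Omega:t\le y(v)\}$. This set has weight $W(y\vee0)$. Let $\cL$ be the family of all sets $S(y)$, and define
\[
\psi(S):=\min\{g(y):y\in K_Q\cap\Z^V,\ S(y)=S\}-\min\nolimits_{K_Q}g .
\]
The map $y\mapsto S(y)$ turns $\vee$ and $\wedge$ into $\cup$ and $\cap$. So $\psi$ is submodular, and it is nonnegative. Each $S\in\cL$ equals $S(y_S)$ for a unique nonnegative integer point $y_S\in K_Q$. If $y$ attains the minimum in $\psi(S)$, then $y_S=y\vee0$, and so
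\begin{equation}\label{eq:yS}
g(y_S)=g(y)-g(y\wedge0)\le\psi(S).
\end{equation}

Define $\cS$ and the classes as above, and consider the classes that are $\preceq$-minimal among the $H$-bad ones. Each $H$-bad member of $\cS$ contains an $H$-bad class, and hence a minimal one. If there are fewer than $N$ minimal ones, pick an element $(v,t)$ from each. The vertices $v$ so obtained have the required property.

Suppose instead that there are $N$ minimal $H$-bad classes $X_1,\dots,X_N$. We show that (ii) holds. For $i\ne j$, some $S_{ij}\in\cS$ contains $X_i$ and avoids $X_j$. Thus $X_i\subseteq C_i:=\bigcap_{j\ne i}(S_{ij}\setminus S_{ji})$. Multiply the expression for $\chi^{X_i}$ from Lemma~\ref{lem:class} by $\chi^{C_i}$. We see that $C_i\cap S_i\cap S_i'$ is $H$-bad for some $S_i,S_i'\in\cS\cup\{\Omega\}$.

We have now chosen at most $q=N^2+N$ members of $\cS$. The \emph{pattern} of an element of $\Omega$ is the collection of chosen members that contain it, and a \emph{cell} is the set of all elements with a given pattern. Each $C_i$ contains an $H$-bad cell $D_i$. Because of the sets $S_{ij}$, the patterns of $D_1,\dots,D_N$ are pairwise incomparable.

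Let $D_0$ be the set of elements whose pattern strictly contains one of these $N$ patterns. For $I\subseteq[N]$, let $U_I:=D_0\cup\bigcup_{i\in I}D_i$. This set is defined by a nonempty, upward closed family of nonempty patterns. So it is a union of at most $2^q$ intersections of chosen members, and $U_I\in\cL$. As $\psi$ is nonnegative and submodular, $\psi(S\cup S')$ and $\psi(S\cap S')$ are at most $\psi(S)+\psi(S')$. Therefore $\psi(U_I)\le q2^q\theta=\sigma$.

By \eqref{eq:yS}, the points $y_I:=y_{U_I}$ satisfy $g(y_I)\le\sigma$. They have the form $y_I=y_\emptyset+\sum_{i\in I}\zeta_i$, where $\zeta_i(v)$ counts the elements $(v,t)$ of $D_i$. For $i\ne j$, the supports of $\zeta_i$ and $\zeta_j$ are disjoint. Indeed, if $(v,t)\in D_i$ and $(v,t')\in D_j$ with $t<t'$, then $U_{\{j\}}$ would contain $(v,t')$ but not $(v,t)$. Also, no edge $e$ joins the two supports, since $\partial y_{\{i\}}(e)$ and $\partial y_{\{j\}}(e)$ would then differ by at least $2$.

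Hence the support of $\zeta_i$ is a union of plateaus of $y_{[N]}-y_\emptyset$, and $\zeta_i$ is constant on each of them. Since $W\zeta_i\notin H$, one of these plateaus is $H$-bad. This gives (ii), a contradiction.
\end{proof}

\section{Exactness of the pinned relaxation}\label{sec:exact}

We now prove Theorem~\ref{thm:normal}. Distances and balls in $\R^k$ are Euclidean.

\subsection{Choosing multipliers}

Proposition~\ref{prop:correct} needs a potential of small weight. We therefore want Lagrange multipliers under which the weight of a cheap point can be cancelled by another cheap point.

Let $K$ be an integral polytope containing $0$, let $c$ be linear, and let $U$ be a linear map into a subspace $L$ of $\R^k$. Define
\begin{align*}
s(K,c,U)&:=-\min\{c(x):x\in K,\ Ux=0\}\ge0,\\
B(K,c,U)&:=\{Uy:y,y'\in K,\ U(y+y')=0,\ c(y+y')\le0\}.
\end{align*}
The set $B(K,c,U)$ is compact, convex and symmetric, and it contains $0$.

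\begin{lemma}\label{lem:multiplier}
Write $s:=s(K,c,U)$ and $B:=B(K,c,U)$. For $\lambda\in L$, let $c_\lambda(y):=c(y)+\lambda\tr Uy$.
\begin{enumerate}
\item Let $s>0$ and $t\ge0$. There is $\lambda\in L$ such that $c_\lambda\ge-2s$ on $K$, and every integer point $y\in K$ with $c_\lambda(y)\le ts$ satisfies $Uy\in(k+1)(t+3)^2B$.
\item If $c_\lambda\ge-\tau$ and $c_\mu\ge-\tau$ on $K$, then $|(\lambda-\mu)\tr b|\le2\tau$ for all $b\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call an integer point $y\in K$ \emph{far} if $Uy\notin(k+1)(t+3)^2B$. Let $\hat c(y):=c(y)-(t+3)s$ if $y$ is far, and $\hat c(y):=c(y)$ otherwise. It suffices to find $\lambda$ with $\hat c(y)+\lambda\tr Uy\ge-2s$ for all integer points $y\in K$. By linear programming duality, we must show that $\sum_y\alpha_y\hat c(y)\ge-2s$ for every convex combination $x=\sum_y\alpha_yy$ of integer points with $Ux=0$. Passing to a basic solution, we may assume that it has at most $k+1$ terms.

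The inequality is clear if $c(x)\ge(t+1)s$. Otherwise, let $x^*$ attain the minimum defining $s$, and put $\gamma:=1/(t+3)$. For each term $y$, the two points
\[
\gamma\alpha_yy+(1-\gamma)x^*\qquad\text{and}\qquad\gamma(x-\alpha_yy)+(1-\gamma)x^*
\]
lie in $K$. Their sum is in the kernel of $U$ and has cost $\gamma c(x)-2(1-\gamma)s\le0$. Thus $\gamma\alpha_yUy\in B$. If $y$ is far, this forces $\alpha_y<1/((k+1)(t+3))$. Hence $\sum_y\alpha_y\hat c(y)\ge c(x)-s\ge-2s$.

(ii) If $y,y'$ witness $b\in B$, then $-2\tau\le c_\lambda(y)+c_\mu(y')\le(\lambda-\mu)\tr b$. The same holds for $-b$.
\end{proof}

Let $G,W,c$ be as in Theorem~\ref{thm:normal}, and put $s_Q:=s(K_Q,c,W)$ and $B_Q:=B(K_Q,c,W)$. Our task is to find a small set $Q$ with $s_Q=0$.

We first separate the directions in which $B_Q$ stays wide from those in which it can be made thin. Let $T(p,\beta)\ge p$ be an integer-valued function, depending only on $k$ and $\Delta$, that is specified in Section~\ref{sec:finish}. There are a nonempty set $P_0$, an integer $\beta\ge1$ and a subspace $L\subseteq\R^k$ with the following properties. Here $T:=T(|P_0|,\beta)$, the map $\pi$ is the orthogonal projection onto $L$, and $Q$ is \emph{admissible} if $P_0\subseteq Q\subseteq V$ and $|Q|\le T$.
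\begin{enumerate}[label=(\alph*)]
\item Every point of $B_{P_0}$ is within distance $\beta$ of $L$.
\item For every admissible $Q$, the set $\pi(B_Q)$ contains the ball of radius $T$ around $0$ in $L$.
\end{enumerate}

Indeed, start with a single vertex as $P_0$, with $\beta=1$ and with $L=\R^k$. If (b) fails for $Q$, then by separation some unit vector $\xi\in L$ satisfies $|\xi\tr b|\le T$ for all $b\in B_Q$. Replace $(P_0,\beta,L)$ by $(Q,\beta+T,L\cap\xi^\perp)$, which preserves (a). This happens at most $k$ times. So the final value of $T$ is bounded in terms of $k$ and $\Delta$.

From now on we assume, for a contradiction, that $s_Q>0$ for every admissible $Q$.

Put $s:=s_{P_0}$ and $\kappa:=25(k+1)$. Apply Lemma~\ref{lem:multiplier}(i) to $(K_{P_0},c,W)$ with $t=8\kappa+4$, and call the resulting Lagrangian cost $g$. Its multiplier will only be changed within $L$. For admissible $Q$, let
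\[
\sigma_Q:=s(K_Q,g,\pi W),\qquad B'_Q:=B(K_Q,g,\pi W).
\]
Since $g=c$ on the kernel of $W$, we have $B'_Q\supseteq\pi(B_Q)$ and $0<s_Q\le\sigma_Q\le2s$. Also, $\sigma_Q$ does not increase when $Q$ grows.

Apply Lemma~\ref{lem:multiplier}(i) to $(K_Q,g,\pi W)$ with $t=2$. We obtain $\lambda_Q\in L$ such that the cost $g_Q(y):=g(y)+\lambda_Q\tr Wy$ is at least $-2\sigma_Q$ on $K_Q$. Call an integer point $y\in K_Q$ \emph{$Q$-cheap} if $g_Q(y)\le2\sigma_Q$. Every $Q$-cheap point satisfies
\begin{equation}\label{eq:cheap}
\pi Wy\in\kappa B'_Q\qquad\text{and}\qquad\operatorname{dist}(Wy,L)\le(k+1)(8\kappa+7)^2\beta .
\end{equation}
The first property holds by the choice of $\lambda_Q$. For the second, note that $g$ and $g_Q$ are both at least $-4s$ on $K_Q$. So Lemma~\ref{lem:multiplier}(ii) gives $|\lambda_Q\tr Wy|\le8\kappa s$, and $g(y)\le(8\kappa+4)s$. Now use the choice of $g$ and (a).

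Finally, let $x$ attain the minimum defining $\sigma_Q$. By duality, there is $\mu_Q\in L$ such that $x$ minimizes $g(y)+\mu_Q\tr Wy$ over $K_Q$, with value $-\sigma_Q$. Apply Lemma~\ref{lem:round} to $x$, the face of these minimizers, and $g_Q$. We obtain an integer minimizer $z_Q$ of $g(y)+\mu_Q\tr Wy$ over $K_Q$ with
\begin{equation}\label{eq:z}
g_Q(z_Q)\le-\sigma_Q\qquad\text{and}\qquad\|\pi Wz_Q\|\le k^2\Delta|Q| .
\end{equation}
In particular, $z_Q$ is $Q$-cheap.

\subsection{The obstructing subgroup}

\begin{claim}\label{cl:obstruction}
There is an integer $N=N(p,\beta)\ge2$, depending only on $k,\Delta,p,\beta$, such that the following holds. For every admissible $Q$ with $|Q|\le p$, there is $H\in\cH$ such that $z_Q$ is $H$-bad, and every difference of two $Q$-cheap points has fewer than $N$ $H$-bad plateaus.
\end{claim}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $k,\Delta,p,\beta$. Write $z:=z_Q$ and $\sigma:=\sigma_Q$. Suppose that the claim fails for a large $N$. For each $H\in\cH$ with $Wz\notin H$, choose two $Q$-cheap points whose difference has at least $N$ $H$-bad plateaus. Let $Y$ be the set of all chosen points, so $|Y|\le2|\cH|$.

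Let $y\in Y$. By \eqref{eq:cheap}, there are $x,x'\in K_Q$ with $\pi Wx=-\pi Wx'=\pi Wy/\kappa$ and $g_Q(x)+g_Q(x')=g(x+x')\le0$. Then $g_Q(x')\le2\sigma$. Round $x'$ by Lemma~\ref{lem:round} to a $Q$-cheap point $\bar y$. The vector $\pi W(y+\kappa\bar y)$ is bounded, and by \eqref{eq:cheap} so is $W(y+\kappa\bar y)$. By \eqref{eq:cheap} and \eqref{eq:z}, $Wz$ is bounded too. Hence the potential
\[
\varphi:=\sum_{y\in Y}\bigl((y-z)+\kappa(\bar y-z)\bigr)
\]
has bounded weight. With $\rho:=2(\kappa+1)|\cH|$, it satisfies $\|\partial\varphi\|_\infty\le\rho$ and $g_Q(\varphi)\le4\rho\sigma$.

For every $x\in K_Q$, the number $\partial(x-z)(e)$ is nonnegative if $\partial z(e)=0$ and nonpositive if $\partial z(e)=1$. So there is no cancellation in $\partial\varphi$, and the plateaus of $\varphi$ refine those of $y'-y$ for all $y,y'\in Y$.

Let $H$ be any subgroup with $Wz\notin H$. Then $Wz\notin H^\circ$, so $\varphi$ has at least $N$ $H^\circ$-bad plateaus. By Lemma~\ref{lem:short}, the number $q$ of its $H$-bad plateaus satisfies $q+q^3\ge N$. At least $q-p$ of them avoid $Q$ and remain plateaus in $G/Q$, which is $\Delta p$-bounded.

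For $N$ large enough, Proposition~\ref{prop:correct} thus applies in $G/Q$ with $b=-Wz$ and $m=5\rho+1$. Normalize the resulting steps $\eta_1,\dots,\eta_m$ to vanish on $Q$. By the sign pattern of $\partial\varphi$, the polytope $K_Q$ contains each point $z+\eta_i$, and also the point $z+(\varphi-\sum_i\eta_i)/\rho$. Since $g_Q\ge-2\sigma$ at the last point and $g_Q(z)\le-\sigma$, we get
\[
\sum\nolimits_ig_Q(\eta_i)\le g_Q(\varphi)+\rho\sigma\le5\rho\sigma .
\]
So $g_Q(\eta_i)<\sigma$ for some $i$. The integer point $z+\eta_i$ has weight zero, and $c(z+\eta_i)=g_Q(z+\eta_i)<0$. This contradicts the hypothesis of Theorem~\ref{thm:normal}.
\end{proof}

The multipliers change when pins are added. By (b) they change very little, which gives the following.

\begin{claim}\label{cl:transfer}
Let $Q\subseteq Q'$ be admissible, and suppose that $z_{Q'}$ is $H$-bad. Then $K_{Q'}$ contains an $H$-bad integer point $y$ with $g_Q(y)\le\min_{K_{Q'}}g_Q+4k\Delta|Q'|\sigma_Q/T$.
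\end{claim}

\begin{proof}
Let $g'(y):=g(y)+\mu_{Q'}\tr Wy$. Both $g_Q$ and $g'$ are at least $-2\sigma_Q$ on $K_{Q'}$. By Lemma~\ref{lem:multiplier}(ii) and (b), $\|\lambda_Q-\mu_{Q'}\|\le4\sigma_Q/T$.

Let $y_0$ be an integer minimizer of $g_Q$ over $K_{Q'}$. If it is $H$-bad, we are done. Otherwise, by Lemma~\ref{lem:steps}, $z_{Q'}-y_0$ has an $H$-bad step $\eta$ that vanishes on $Q'$ and satisfies $\|W\eta\|\le k\Delta|Q'|$. Both $y_0+\eta$ and $z_{Q'}-\eta$ lie in $K_{Q'}$. Since $z_{Q'}$ minimizes $g'$, we have $g'(\eta)\le0$. Therefore $g_Q(\eta)\le\|\lambda_Q-\mu_{Q'}\|\,\|W\eta\|$, and $y:=y_0+\eta$ is as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}\label{sec:finish}

We first specify $T(p_0,\beta)$. Define recursively
\[
N_j:=N(p_j,\beta),\qquad\eps_j:=\eps(N_j),\qquad p_{j+1}:=p_j+2\sum_{i=0}^jN_i .
\]
Starting from $0$, apply the map $j\mapsto j^+:=\sum_{i=0}^j(1+4/\eps_i)$ exactly $|\cH|$ times, and call the result $J$. Set
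\[
T(p_0,\beta):=8k\Delta\,p_J\cdot\max_{0\le i\le J}\eps_i^{-1} .
\]
This is not circular, because the function $N$ of Claim~\ref{cl:obstruction} does not depend on $T$.

Now let $p_0:=|P_0|$. We construct sets $P_0\subseteq P_1\subseteq\dots\subseteq P_J$ with $|P_j|\le p_j$, so all of them are admissible. We abbreviate $g_{P_j},\sigma_{P_j},z_{P_j}$ to $g_j,\sigma_j,z_j$. Given $P_j$, let $H_j\in\cH$ be the subgroup from Claim~\ref{cl:obstruction} with $p=p_j$.

If $j<J$, then for each $i\le j$ apply Proposition~\ref{prop:pin} to $N_i$, $P_j$, $g_i$, $\sigma_i$ and $H_i$. The two points in outcome (ii) would be $P_i$-cheap, so this outcome is excluded by the choice of $H_i$. Outcome (i) gives a set $R_{ij}$. We put $P_{j+1}:=P_j\cup\bigcup_{i\le j}R_{ij}$.

Suppose that $H_{j+1}=H_i$ for some $i\le j<J$. Then $z_{j+1}$ is $H_i$-bad. By Claim~\ref{cl:transfer} and the choice of $T$, there is an $H_i$-bad integer point $y\in K_{P_{j+1}}$ that satisfies the second inequality in
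\[
\min\nolimits_{K_{P_j}}g_i+\eps_i\sigma_i<g_i(y)\le\min\nolimits_{K_{P_{j+1}}}g_i+\eps_i\sigma_i/2 .
\]
The first inequality holds because $y$ vanishes on $R_{ij}$. So the minimum of $g_i$ rises by more than $\eps_i\sigma_i/2$ when we pass from $P_j$ to $P_{j+1}$. For $j\ge i$, these minima are nondecreasing and lie in $[-2\sigma_i,0]$. Hence $H_i$ occurs at most $4/\eps_i$ times after index $i$.

It follows that the subgroups $H_0,\dots,H_j$ occupy at most $j^+$ positions of the whole sequence. If $j^+\le J$, then one of $H_0,\dots,H_{j^+}$ differs from all of them. By the choice of $J$, the sequence $H_0,\dots,H_J$ contains $|\cH|+1$ distinct members of $\cH$, which is impossible.

Thus $s_Q=0$ for some admissible $Q$. Its size is at most $T$, and every constant chosen along the way is computable. This proves Theorem~\ref{thm:normal}, and with it Theorems~\ref{thm:exact} and~\ref{thm:main}.\qed

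\section{Discussion}\label{sec:discussion}

Our bound on $f(k,\Delta)$ is very large, and we claim no improvement in running time over~\cite{AFJ}. The algorithm is correct with any valid bound on $f$, so it would be useful to know how many pins are really needed.

The proof bypasses two results of~\cite{AFJ} that are of independent interest, and it does not reprove them. These are the decomposition of graphs without a rooted $K_{2,t}$-minor and the proximity theorem for general totally unimodular matrices.

We used the cographic structure in two main places. Feasible potentials are closed under $\vee$ and $\wedge$, which underlies Proposition~\ref{prop:pin}. Level sets give cross-free decompositions, which together with Lemma~\ref{lem:K2t} underlie Proposition~\ref{prop:correct}. We do not know whether an analogue of Theorem~\ref{thm:exact} holds for network matrices.

\begin{thebibliography}{99}

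\bibitem{AFJ}
M.~Aprile, S.~Fiorini, G.~Joret, S.~Kober, M.~T. Seweryn, S.~Weltge and Y.~Yuditsky.
Integer programs with nearly totally unimodular matrices: the cographic case.
\emph{Mathematics of Operations Research}, doi:10.1287/moor.2024.0830. Also arXiv:2407.09477; extended abstract in \emph{Proc.\ SODA 2025}, 2301--2312.

\bibitem{AWZ}
S.~Artmann, R.~Weismantel and R.~Zenklusen.
A strongly polynomial algorithm for bimodular integer linear programming.
In \emph{Proc.\ STOC 2017}, 1206--1219.

\bibitem{CGST}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming} 34 (1986), 251--264.

\bibitem{FGH}
S.~Fiorini, J.~P. Gollin, T.~Huynh, S.~Keil, O.~Kwon, S.~Oum, R.~Sharma and S.~Weltge.
Combinatorial optimization with bounded subdeterminants.
arXiv:2611.13065, 2026.

\bibitem{FJWY}
S.~Fiorini, G.~Joret, S.~Weltge and Y.~Yuditsky.
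Integer programs with bounded subdeterminants and two nonzeros per row.
\emph{Journal of the ACM} 72 (2025), 3:1--3:50.

\bibitem{FKSSY}
S.~Fiorini, S.~Kober, M.~T. Seweryn, A.~Shantanam and Y.~Yuditsky.
Face covers and rooted minors in bounded genus graphs.
arXiv:2503.09230, 2025.

\bibitem{GR}
M.~X. Goemans and V.~S. Ramakrishnan.
Minimizing submodular functions over families of sets.
\emph{Combinatorica} 15 (1995), 499--513.

\bibitem{Gomory}
R.~E. Gomory.
Some polyhedra related to combinatorial problems.
\emph{Linear Algebra and its Applications} 2 (1969), 451--558.

\bibitem{Han}
J.~Han.
Decision problem for perfect matchings in dense $k$-uniform hypergraphs.
\emph{Transactions of the American Mathematical Society} 369 (2017), 5197--5218.

\bibitem{Kober}
S.~Kober.
Totally $\Delta$-modular IPs with two non-zeros in most rows.
\emph{Mathematical Programming}, 2026. Also arXiv:2411.15282.

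\bibitem{KST}
T.~K\H{o}v\'ari, V.~T. S\'os and P.~Tur\'an.
On a problem of K.~Zarankiewicz.
\emph{Colloquium Mathematicum} 3 (1954), 50--57.

\bibitem{NSaZ}
M.~N\"agele, R.~Santiago and R.~Zenklusen.
Congruency-constrained TU problems beyond the bimodular case.
In \emph{Proc.\ SODA 2022}.

\bibitem{NSuZ}
M.~N\"agele, B.~Sudakov and R.~Zenklusen.
Submodular minimization under congruency constraints.
\emph{Combinatorica} 39 (2019), 1351--1386.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Tardos}
\'E.~Tardos.
A strongly polynomial algorithm to solve combinatorial linear programs.
\emph{Operations Research} 34 (1986), 250--256.

\end{thebibliography}

\end{document}
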